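# Hardness of noisy phase retrieval for dyadic Morlet and Cauchy wavelet transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that inverts a noisy scalogram can be judged by the distance between the scalogram of its output and the true one. In this metric, an error proportional to the noise is always achievable in principle. Waldspurger's multiscale algorithm achieves it numerically, in quasi-linear time, on several classes of signals.

We prove that, unless P = NP, no polynomial-time algorithm achieves it on all signals. This holds for each fixed dyadic family of Morlet or Cauchy wavelets with shape parameter $p>\pi$. At noise level $\nu$, even an error $\nu^\theta$ is NP-hard to reach when $\theta>\theta_p$, where $\theta_p<1$ is explicit and tends to $1/2$ as $p\to\infty$. The same construction gives signals of length $N$ whose noiseless least-squares misfit has $2^{\Omega(N/\log N)}$ spurious local minima.

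The noise in the NP-hard instances is superpolynomially small. In the other direction, we reach an error $4\nu$ on all signals in time quasi-polynomial in $N/\nu$.

## I. Introduction

The scalogram of a signal is the modulus of its wavelet transform. Sounds are often processed in this representation, and a signal must then be synthesized from a scalogram that is only approximately known.

The signal itself cannot be stably recovered, since distant signals may have nearly equal scalograms [2]. Waldspurger [1] therefore measures the reconstruction error on the scalogram. Her multiscale algorithm has quasi-linear complexity. With dyadic Morlet wavelets, its error is empirically proportional to the noise for Gaussian signals and for lines of images. For Cauchy wavelets and exact data, she also proves that a limiting, modified form of her objective function has no spurious local minimum.

The experiments in [1] also show failures. They occur occasionally for sums of sinusoids, and at low noise levels for audio signals without low frequencies. In this metric, missing information cannot be the cause: the scalogram nearest to the data always has an error of at most twice the noise. One may thus hope that a better algorithm would give an error proportional to the noise for every signal.

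Two lines of work bear on this question without answering it. The first studies stability. For Cauchy wavelets, exact data determine the signal up to a global phase, through explicit formulas [2]. With noise, one loses a phase for each well-separated component of the scalogram [3], and this loss can be quantified by Cheeger constants [4]. These results concern the error on the signal, and do not limit the error on the scalogram.

The second studies complexity. Sahinoglou and Cabrera [5] proved the NP-hardness of a Fourier phase retrieval problem. Fickus, Mixon, Nelson and Wang [6] extended it to full spark systems of $M+1$ measurements in $\mathbb R^M$. There, unknown signs tied by a single linear relation encode a subset sum problem. The mechanism depends on an almost total lack of redundancy, whereas a scalogram has about $\log_2N$ measurements per sample.

In this article, we answer the question negatively, in the discrete setting and for the error measure of [1]. For dyadic Morlet or Cauchy wavelets with $p>\pi$, we obtain three results.

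- It is NP-hard to reach an error $\nu^\theta$ at noise level $\nu$, for $\theta>\theta_p$. The wavelet family is fixed and is not part of the input. Under randomized reductions, the noise can be taken white and Gaussian.
- With exact data, the misfit minimized by the Gerchberg–Saxton algorithm can have $2^{\Omega(N/\log N)}$ spurious local minima.
- An error proportional to the noise can always be reached in time quasi-polynomial in $N/\nu$.

The main idea is that dyadic scales create a two-valued ambiguity. If two neighboring atoms decay at a suitable exponential rate, all scales see the cosine of their relative phase much better than its sign. The underlying identity is the one by which Alaifari and Wellershoff [7] construct Gabor transforms with equal moduli on equidistant lines. We realize it, up to exponentially small errors, for analytic signals and at all dyadic scales simultaneously. We then prove a rigidity theorem: every signal that fits the data must have one of the two allowed relative phases in each gap. Signs then encode a partition problem, as in [5], [6].

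Section II fixes the notation, and Section III states the results. Section IV constructs the ambiguity, from which Section V derives the lower bounds. Section VI describes the algorithm. The analytic estimates are proved in the appendices.

## II. Definitions and assumptions

Signals have even length $N$ and are extended periodically. We set $\hat f[k]=\sum_{t=0}^{N-1}f[t]e^{-2\pi ikt/N}$. We denote by $\mathcal A$ the space of analytic signals with zero mean, that is, such that $\hat f[k]=0$ unless $1\le k\le N/2$.

The mother wavelet is one of

$$\hat\psi(x)=e^{-p(x-1)^2}-e^{-p}e^{-px^2}\quad\text{(Morlet)},\qquad \hat\psi(x)=x^pe^{p(1-x)}\quad\text{(Cauchy)}.$$

We fix $p>\pi$ and $\omega\in(0,\pi/2]$, with $p$ and $\omega/\pi$ rational, and define

$$\hat\psi_j[k]=\hat\psi\Big(\frac{2^j}{2\omega}\cdot\frac{2\pi k}{N}\Big),\qquad 0\le j\le J=\lfloor\log_2N\rfloor .$$

The finest wavelet is thus centered at the frequency $2\omega\le\pi$. The wavelet transform is $Wf=(f\star\psi_j)_{0\le j\le J}$, and the scalogram is $Uf=|Wf|$. Norms are $\ell^2$ norms unless otherwise indicated.

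A reconstruction algorithm receives rational data $h$ and a rational noise level $\nu\in(0,1)$. It returns the Fourier coefficients of some $g\in\mathcal A$. We say that it **has exponent $\theta$** if, for some constant $K$,

$$\|Ug-Uf\|\le N^K\nu^\theta\,\|Uf\| \tag{1}$$

whenever $f\in\mathcal A$ and $\|h-Uf\|\le\nu\|Uf\|$. An error proportional to the noise corresponds to $\theta=1$.

Finally, we set

$$\Theta(y)=\begin{cases}\tfrac12+y^2&\text{if }0<y\le\tfrac12,\\ 2y-y^2&\text{if }\tfrac12\le y<1,\end{cases}\qquad\qquad\theta_p=\Theta(\pi/p)<1 .$$

The usual Morlet wavelet with center frequency $6$ has $p=18$ and $\theta_p<0.531$.

## III. Complexity of the inverse problem

**Theorem III.1.** *Fix a wavelet family as in Section II, and let $\theta>\theta_p$.*

1. *Unless P = NP, no algorithm with exponent $\theta$ runs in polynomial time.*
2. *Under the exponential time hypothesis, there is $c>0$ such that no algorithm with exponent $\theta$ runs in time $\nu^{-c}$ times a polynomial in the input length.*
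3. *Let the data be $Uf$ plus independent $\mathcal N(0,\varsigma^2)$ variables, with $\varsigma$ known, and set $\nu=\varsigma\sqrt{N(J+1)}/\|Uf\|$. Unless NP = RP, no randomized polynomial-time algorithm satisfies (1) with probability $2/3$ for all $f$ and $\varsigma$ such that $\nu<1$.*

In item 3, the data are read with a number of bits polynomial in $N$ and in the length of $\varsigma$.

The next result needs neither noise nor a complexity assumption.

**Theorem III.2.** *Fix a wavelet family as in Section II. There are $c,C>0$ and, for infinitely many $N$, a signal $f\in\mathcal A$ with the following property. Some sublevel set of $g\mapsto\|Ug-Uf\|$ has at least $2^{cN/\log N}$ connected components on which*

$$\|Ug-Uf\|\ge N^{-C}\|Uf\|>0 .$$

*Each of them contains a local minimizer, and the Gerchberg–Saxton algorithm never leaves it.*

The last result shows that item 1 of Theorem III.1 cannot be extended to NP-hardness at noise levels $\nu\geq N^{-O(1)}$, unless all of NP has quasi-polynomial algorithms.

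**Theorem III.3.** *Fix a wavelet family as in Section II. Given $h$ and $\nu$, one can compute $g\in\mathcal A$ such that*

$$\|Ug-h\|\le\min_{f\in\mathcal A}\|Uf-h\|+\nu\|h\|,$$

*in time $\exp(O(\log^6(N/\nu)))$ times a polynomial in the input length. In particular, $\|Ug-Uf\|\le4\nu\|Uf\|$ whenever $\|h-Uf\|\le\nu\|Uf\|$.*

## IV. A two-valued ambiguity

### A. Resonance of the dyadic scales

We first work with sequences on $\mathbb Z$. The *spectrum* of a sequence of polynomial growth is the support of its Fourier series, seen as a distribution on $\mathbb R/2\pi\mathbb Z$. Set

$$I=[-\omega,\pi-\omega],\qquad\kappa=\frac{\pi\omega}p<\omega .$$

With $x=(\omega+\xi)/(2\omega)$ and $s=2^j$, let $\mu_j(\xi)=\hat\psi(sx)/\hat\psi(x)$. Explicitly,

$$\mu_j(\xi)=e^{-p(s^2-1)x^2}\sum_{l=0}^{s-1}e^{2plx}\quad\text{(Morlet)},\qquad\mu_j(\xi)=s^pe^{-p(s-1)x}\quad\text{(Cauchy)}. \tag{2}$$

These functions are entire and positive on $\mathbb R$.

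Let $M_j$ be the Fourier multiplier by a smooth, real, $2\pi$-periodic function equal to $\mu_j$ on $[-3\omega/2,\pi]$. We take $M_0=\mathrm{Id}$. The kernel of $M_j$ is rapidly decreasing. If $g\in\mathcal A$, then $u(t)=e^{-i\omega t}(g\star\psi_0)[t]$ has its spectrum in $I$, and

$$|M_ju|=|g\star\psi_j| .$$

Conversely, if $e^{i\omega N}=1$, every $N$-periodic sequence with spectrum in the interior of $I$ arises in this way.

**Lemma IV.1.** *The multipliers have the following properties.*

1. *For every $j$, $\mu_j(i\kappa)^2$ is real and nonzero.*
2. *$\mu_1'(0)\neq0$, and $\mu_1(i\sigma)\notin\mathbb R$ for $0<\sigma\le\kappa$.*
3. *$\sum_j\sup|\mu_j|<\infty$ on each compact subset of $\Omega=\{\xi:|\operatorname{Im}\xi|<\omega+\operatorname{Re}\xi\}$.*
4. *As $j\to\infty$, $\mu_j(\xi')/\mu_j(\xi)\to0$ whenever $-\omega\le\xi<\xi'$. Moreover, $\mu_j(0)/\mu_j\to0$ in $C^1([-3\omega/2,-\omega/2])$.*

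The proof is in Appendix A. The first property is the source of the ambiguity. Formally,

$$\big|M_j(e^{-\kappa t}+e^{i\Delta}e^{\kappa t})\big|^2=2|\mu_j(i\kappa)|^2\cosh(2\kappa t)+2\mu_j(i\kappa)^2\cos\Delta ,$$

so no scale distinguishes $\Delta$ from $-\Delta$. An analytic signal cannot have exactly exponential tails, and we now approximate them.

### B. Atoms

Fix $B\in(\kappa,\omega)$ with $B/\omega$ rational. Let $d=B$ if $B\le2\kappa$, and $d=\kappa+B^2/(4\kappa)$ otherwise. In both cases, $d\ge B$ and

$$(\tau-2\kappa)^2+4\kappa(d-\kappa)\ge B^2\qquad\text{for all }\tau\le d. \tag{3}$$

The distance between atoms is a large even integer $D$ with $\omega D\in2\pi\mathbb Z$. We call such a $D$ *admissible*, and set

$$L=\frac D{4d},\qquad\varepsilon=e^{-LB^2},\qquad\delta=e^{-L(2\kappa d-\kappa^2)}=\varepsilon^{\Theta(\kappa/B)} .$$

Thus $\varepsilon$ is exponentially smaller than $\delta$. Constants $c,C,C_j$ do not depend on $D$, and the $C_j$ always satisfy $\sum_jC_j<\infty$.

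The atom and its transforms are

$$a_j(t)=\frac1{2\pi}\int_{-B}^Bq_j(\xi)\,e^{-L\xi^2+i\xi t}\,d\xi,\qquad q_j(\xi)=\mu_j(\xi)\,\frac{B^2-\xi^2}{\kappa^2+\xi^2}.$$

We have $a_j=M_ja_0$ and $a_j(-t)=\overline{a_j(t)}$, and $a_0$ is real. Let $\gamma_j=\mu_j(i\kappa)(B^2+\kappa^2)/(2\kappa)$. We compare the atoms with

$$G(t)=\frac{e^{-t^2/4L}}{\sqrt{4\pi L}},\qquad X(t)=e^{L\kappa^2-\kappa t},\qquad E(t)=\int_0^\infty e^{-\kappa y}G(t-y)\,dy .$$

Note that $X(D/2)=\delta$. Writing $\tau=t/2L$, we have

$$E(t)=G(t)\int_0^\infty e^{-(\kappa-\tau)y-y^2/4L}\,dy=X(t)\int_{-\infty}^{t-2L\kappa}G(y)\,dy. \tag{4}$$

Hence $E\ge cG$ for $\tau\ge0$, and $E\ge X/2$ for $\tau\ge\kappa$. Since $d>\kappa$, it follows that $E\ge\delta/2$ on $[0,D/2]$ for large $D$.

**Lemma IV.2.** *With $\tau=t/2L$, the following estimates hold.*

1. *For $t\ge0$, $|a_j(t)-\gamma_jE(t)|\le C_j(G(t)+\varepsilon)$.*
2. *For $t\ge2LB$, $|a_j(t)-\gamma_jX(t)|\le C_j\,\varepsilon\,(1+t-2LB)^{-2}$.*
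3. *For fixed $j$, $a_j(t)=G(t)\big(q_j(i\tau)+O(1/L)\big)$, uniformly for $\tau$ in compact subsets of $(-\kappa,\kappa)$.*
4. *Let $D\to\infty$, and let $t_D\in[0,D/2]$ satisfy $\min(t_D/2L,\kappa)\to\sigma$. Then $a_0(t_D)\ge c\delta$ for large $D$ and, for fixed $j$ and $t$,*
$$\frac{a_j(t_D+t)}{a_0(t_D)}\to\mu_j(i\sigma)e^{-\sigma t}.$$

The proof is in Appendix B.

### C. Trains of atoms

Given phases $\phi=(\phi_k)_{k\in\mathbb Z}$, let $\Delta_k\in(-\pi,\pi]$ be the increment $\phi_{k+1}-\phi_k$ modulo $2\pi$. Define

$$F_j^\phi(t)=\sum_{k\in\mathbb Z}e^{i\phi_k}a_j(t-kD).$$

By Lemma IV.2, the series converges absolutely to a bounded sequence with spectrum in $[-B,B]$, and $F_j^\phi=M_jF_0^\phi$. Translation by $D$ and the reflection $u\mapsto\overline{u(-\,\cdot)}$ commute with the $M_j$. They map trains to trains, and only reindex the increments.

Since $X(D-t)=e^{-L(4\kappa d-2\kappa\tau-\kappa^2)}$, inequality (3) reads

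$$e^{-L(\tau-\kappa)^2}X(D-t)\le\varepsilon\qquad(\tau\le d). \tag{5}$$

Taking $\tau=\kappa$ and using monotonicity, we get $X(D-t)\le\varepsilon$ for all $\tau\le\kappa$. In particular, $X(D)\le\varepsilon$. Item 2 of Lemma IV.2 therefore gives, for $0\le t\le D/2$,

$$F_j^\phi(t)=e^{i\phi_0}\Big(a_j(t)+e^{i\Delta_0}\,\overline{\gamma_j}\,X(D-t)\Big)+O(C_j\varepsilon),\qquad X(D-t)=\delta e^{-\kappa(D/2-t)}. \tag{6}$$

**Proposition IV.3 (Ambiguity).** *Let $\phi,\phi'$ have increments $\Delta_k,\Delta_k'$. For $kD\le t\le(k+1)D$ and all $j$,*

$$\Big||F_j^\phi(t)|-|F_j^{\phi'}(t)|\Big|\le C_j\Big(\varepsilon+\delta\,\big||\Delta_k|-|\Delta_k'|\big|\,e^{-\kappa|t-(k+1/2)D|}\Big). \tag{7}$$

*Moreover,*

$$\big|F_0^\phi\big((k+\tfrac12)D\big)\big|=2\gamma_0\,\delta\cos(\Delta_k/2)+O(\varepsilon). \tag{8}$$

*Proof.* By symmetry, we assume $k=0$ and $t\le D/2$. Equality (8) follows from (6) and item 2 of Lemma IV.2.

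Set $Y=X(D-t)$ and $H(\Delta)=|a_j(t)+e^{i\Delta}\overline{\gamma_j}Y|$. The function $H$ is $|\gamma_j|Y$-Lipschitz. By (6), it is therefore enough to show that $|H(\Delta)-H(-\Delta)|\le C_j\varepsilon$.

Let $w=a_j(t)/\gamma_j$ and $\beta=\arg w$. By Lemma IV.1, $\overline{\gamma_j}=\pm\gamma_j$, so $H(\Delta)=|\gamma_j|\,|w\pm e^{i\Delta}Y|$. It follows that $H(-\Delta)=H(\Delta+2\beta)$. The distance from $E(t)$ to the line $e^{i\beta}\mathbb R$, which contains $w$, is $E(t)|\sin\beta|$. Hence

$$|H(\Delta)-H(-\Delta)|\le2|\gamma_j|\,Y\,|\sin\beta|\le2Y\,\frac{|a_j(t)-\gamma_jE(t)|}{E(t)}\le C_j\,Y\,\frac{G(t)+\varepsilon}{E(t)} .$$

We have $Y\le\delta\le2E$, so it remains to bound $YG/E$. If $\tau\le\kappa$, then $G\le CE$ and $Y\le\varepsilon$. If $\kappa\le\tau\le d$, then $G/E\le2G/X\le Ce^{-L(\tau-\kappa)^2}$, and (5) applies. In both cases, $YG/E\le C\varepsilon$. ∎

Within the family of trains, the size of an increment is thus visible at level $\delta$, while its sign is hidden down to level $\varepsilon$. An algorithm is not obliged to return a train, however. The next theorem shows that the same constraint applies to every analytic signal.

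**Theorem IV.4 (Rigidity).** *There is an integer $n_0$ with the following property. Let $D\ge n_0$ be admissible, let $\eta\ge\varepsilon$, and let $\phi^*$ have increments with $|\Delta_k^*|\in[\pi/3,2\pi/3]$. Let $u$ be a bounded sequence with spectrum in $I$ such that*

$$\big\||M_ju|-|F_j^{\phi^*}|\big\|_\infty\le\eta\qquad\text{for }0\le j\le n_0 .$$

*Then the increments of $\phi_k=\arg u(kD)$, with the convention $\arg0=0$, satisfy*

$$\big||\Delta_k|-|\Delta_k^*|\big|\le n_0\,\eta/\delta\qquad\text{for all }k .$$

The proof is in Appendix C.

## V. Proofs of the lower bounds

### A. Closing the train

Let $m\ge4$, $N=mD$ and $\alpha_0,\dots,\alpha_{m-1}\in[\pi/3,2\pi/3]$. Let $\phi^*$ have increments $\alpha_k$, repeated periodically. Translation by $N$ multiplies $F_j^{\phi^*}$ by a constant phase, so

$$h=\big(|F_j^{\phi^*}|\big)_{0\le j\le J}$$

is $N$-periodic. We use it as data. Lemma IV.2 and (6) give $h_0[kD]\ge cL^{-1/2}$ and $h_j\le C_j$. In particular, $N^{-1}\le\|h\|\le N$ for large $D$.

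By Poisson summation,

$$F_j^{\phi^*}(t)=\frac1N\sum_\xi q_j(\xi)e^{-L\xi^2}\sum_{k=0}^{m-1}e^{i\phi_k^*+i\xi(t-kD)},$$

where $\xi$ ranges over the points of $[-B,B]$ such that $N\xi\equiv\sum_k\alpha_k$ modulo $2\pi$. So $h$ can be computed in time polynomial in $N$ and in the number of bits required.

For $s\in\{\pm1\}^m$, define the closure defect

$$\operatorname{def}(s)=\operatorname{dist}\Big(\sum_ks_k\alpha_k,\ 2\pi\mathbb Z\Big).$$

For $g\in\mathcal A$, let $\Delta_k(g)$ be the increments of $\arg(g\star\psi_0)[kD]$. Let $s(g)\in\{\pm1\}^m$ be the vector of their signs.

**Lemma V.1.** *For large $D$, the following statements hold, with $C$ independent of $m$ and of the $\alpha_k$.*

1. *For every $s$, there is $f_s\in\mathcal A$ with $s(f_s)=s$ and*
$$\|Uf_s-h\|\le C\big(\varepsilon\sqrt N+\delta\operatorname{def}(s)/\sqrt m\big).$$
2. *For every $g\in\mathcal A$,*
$$\max_k\big||\Delta_k(g)|-\alpha_k\big|\le C\,\frac{\varepsilon+\|Ug-h\|}\delta,\qquad\operatorname{def}(s(g))\le Cm\,\frac{\varepsilon+\|Ug-h\|}\delta .$$

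*Proof.* For item 1, shift all the numbers $s_k\alpha_k$ by the same amount $\pm\operatorname{def}(s)/m$, so that their sum lies in $2\pi\mathbb Z$. The train with these increments is $N$-periodic, and defines $f_s\in\mathcal A$. Its phase at $kD$ is $\phi_k+O(\varepsilon\sqrt L)$, so $s(f_s)=s$. Squaring (7) and summing over $t$ and $j$ gives the bound.

The first inequality of item 2 is Theorem IV.4, since $J\ge n_0$ for large $D$. The second follows because $\sum_k\Delta_k(g)\in2\pi\mathbb Z$. ∎

### B. Proof of Theorem III.1

We may assume $\theta\le1$. Choose $B$ close enough to $\omega$ that $\Theta(\kappa/B)<\theta$, and fix a rational $\theta'$ strictly between these two numbers.

The Partition problem asks, given integers $b_0,\dots,b_{m-1}\ge0$ with sum $\Sigma\geq1$, whether $\sum s_kb_k=0$ for some signs $s_k$. It is NP-complete [10]. After appending zeros, we can assume that $m\ge4$ is even and that some $b_k$ is zero. Set

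$$\alpha_k=\frac\pi2+\frac{b_k}{2\Sigma},\qquad\text{so that}\qquad\sum_ks_k\alpha_k=\frac\pi2\sum_ks_k+\frac1{2\Sigma}\sum_ks_kb_k .$$

The first term on the right lies in $\pi\mathbb Z$. Flipping the sign attached to a zero changes it by $\pi$. The second term has modulus at most $1/2$. Therefore a positive instance has $\operatorname{def}(s)=0$ for some $s$, and a negative instance has $\operatorname{def}(s)\ge1/(2\Sigma)$ for all $s$.

Take $D=D_0(m+\lceil\log_2\Sigma\rceil)$, where $D_0$ is a large admissible constant. Since $\varepsilon^{\theta'}/\delta$ decays exponentially in $D$, Lemma V.1 yields

$$\begin{aligned}
&\text{positive instance:}&&\|Uf_s-h\|\le C\varepsilon\sqrt N&&\text{for some }s,\\
&\text{negative instance:}&&\|Ug-h\|\ge\frac{c\,\delta}{m\Sigma}-\varepsilon\ge4\varepsilon^{\theta'}&&\text{for all }g\in\mathcal A .
\end{aligned}\tag{9}$$

Note that $N\le D^2$. So $N$ is polynomial in the size of the instance, and $N=\varepsilon^{-o(1)}$.

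*Item 1.* Run the algorithm on a rational array within distance $\varepsilon$ of $h$, with $\nu\in[N^2\varepsilon,2N^2\varepsilon]$. Reject if it exceeds its time bound. On a positive instance, the noise condition holds for $f=f_s$. By (1), the output then satisfies

$$\|Ug-h\|\le N^{O(1)}\varepsilon^\theta\le\varepsilon^{\theta'}$$

as soon as the instance is large enough. By (9), evaluating $\|Ug-h\|$ to accuracy $\varepsilon^{\theta'}$ decides Partition.

*Item 2.* Under the exponential time hypothesis, there is $c_1>0$ such that 3-SAT with $n$ variables and clauses in total cannot be solved in time $O(2^{c_1n})$ [11]. The standard reduction to Subset Sum, and then to Partition, produces $O(n)$ integers of $O(n)$ bits. Then $D=O(n)$ and $\nu^{-1}=2^{O(n)}$. The procedure above would solve 3-SAT in time $2^{O(cn)}n^{O(1)}$, which is impossible for small $c$.

*Item 3.* Add to $h$ a white Gaussian noise with $\varsigma\in[N\varepsilon,2N\varepsilon]$. On a positive instance, compare the resulting law with that of $Uf_s$ plus the same noise. Their total variation distance is at most $\|h-Uf_s\|/\varsigma=O(N^{-1/2})$. The rounded data can be sampled in polynomial time, up to a total variation error $o(1)$.

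Since $\nu\le N^{O(1)}\varepsilon$, the output satisfies $\|Ug-h\|\le\varepsilon^{\theta'}$ with probability at least $2/3-o(1)$. On a negative instance, it never does. So Partition belongs to RP. ∎

### C. Proof of Theorem III.2

Let $m$ be a large multiple of $4$, and take all $\alpha_k=\pi/2$. The train $F^{\phi^*}_0$ is then periodic, so $h=Uf$ for some $f\in\mathcal A$. Choose an admissible $D$ of order $\log m$, large enough that $\varepsilon\sqrt N\le\delta/m^2$. Then $m\ge cN/\log N$ and $\delta\ge N^{-C}$.

Consider the bounded open set

$$\mathcal S=\{g\in\mathcal A:\|Ug-h\|<c_0\delta\}.$$

If $c_0$ is a small constant, Lemma V.1 shows that $|\Delta_k(g)|\in[\pi/4,3\pi/4]$ on $\mathcal S$. Moreover, $(g\star\psi_0)[kD]\ne0$ on $\mathcal S$, because $h_0[kD]\geq cL^{-1/2}$. Hence $s(g)$ is constant on each connected component of $\mathcal S$.

For large $m$, all the $f_s$ belong to $\mathcal S$, and they lie in distinct components. The misfit equals $c_0\delta$ on the boundary of a component, so it has a local minimizer inside. For the $2^{m-1}$ vectors $s$ with an odd number of minus signs, $\operatorname{def}(s)=\pi$. On the corresponding components, Lemma V.1 gives

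$$\|Ug-h\|\ge c\delta/m-\varepsilon\ge N^{-C}\|h\| .$$

Finally, a Gerchberg–Saxton step replaces $g$ by the minimizer $g^+$ over $\mathcal A$ of the convex function $g'\mapsto\|Wg'-he^{i\arg Wg}\|$. This function dominates the misfit, and agrees with it at $g$. So if $g\in\mathcal S$, the whole segment $[g,g^+]$ lies in $\mathcal S$. ∎

## VI. A quasi-polynomial algorithm

We now prove Theorem III.3. The proof combines two known ideas: the low-rank expansions of the fast multipole method [8], and dynamic programming on partial sums confined to subspaces of small dimension [9].

Let $T$ be the orthogonal projection from $\mathbb C^N$ onto $\mathcal A$, followed by $W$. Let $P_n$ be the restriction to the times $0,\dots,n-1$, acting on signals as well as on transforms.

**Lemma VI.1.** *Let $0<\beta<1/2$ and $\ell=\log(N/\beta)$. For every $n$, the commutator $[T,P_n]$ is within $\beta$, in operator norm, of a matrix of rank $O(\ell^5)$.*

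*Proof.* The function $\hat\psi$ is holomorphic and bounded on the sector $|\arg x|<\pi/8$. As a function of $z=e^{i\xi}$, the symbol $\hat\psi(2^j\xi/2\omega)$ is thus holomorphic and bounded on each disc $|z-e^{i\xi_0}|\le c\xi_0$, uniformly in $j$ and $\xi_0\in(0,\pi]$.

The frequencies in $[2\pi/N,\pi]$ are covered by $O(\ell)$ such discs with halved radii. Expanding in Taylor series, we approximate the $j$-th component of $T$, within $\beta/(2N)$, by a sum of $O(\ell)$ terms $\Pi\,Q(S)$. Here $\Pi$ is the projection onto an interval of frequencies, $S$ is the cyclic shift, and $Q$ is a polynomial of degree $O(\ell)$ with $\|Q(S)\|\le e^{O(\ell^2)}$. We have

$$[\Pi Q(S),P_n]=\Pi\,[Q(S),P_n]+[\Pi,P_n]\,Q(S).$$

Since $[S,P_n]$ has rank at most $2$, the first term has rank at most $2\deg Q$.

For the second term, let $z_t=e^{2\pi it/N}$. If $\Pi$ keeps the frequencies $k_1\le k<k_2$, its off-diagonal entries are

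$$\Pi_{rt}=\frac{z_r^{k_2}z_t^{1-k_2}-z_r^{k_1}z_t^{1-k_1}}{N(z_r-z_t)} .$$

Up to signs, $[\Pi,P_n]$ consists of the block $r<n\le t$ and its adjoint. Split $\{z_r:r<n\}$ into $O(\ell)$ arcs, each with diameter at most half its distance to $\{z_t:t\ge n\}$. On an arc containing a point $z_*$,

$$\frac1{z_r-z_t}=-\sum_{l\ge0}\frac{(z_r-z_*)^l}{(z_t-z_*)^{l+1}},$$

with ratio at most $1/2$. Keeping $O(\ell^2)$ terms gives an error small enough to absorb $\|Q(S)\|$, and a matrix of rank $O(\ell^3)$. Summing over the frequency intervals and the scales gives the result. ∎

*Proof of Theorem III.3.* We can assume $1/2\le\|h\|\le1$. For $1\le k\le N/2$, the sum $\sum_j|\hat\psi_j[k]|^2$ lies between two positive constants. Hence $\|T\|\le C$, and a minimizer $x\in\mathcal A$ of $\|Ux-h\|$ satisfies $\|x\|\le C$.

Let $y=Tx$, with $y[n]\in\mathbb C^{J+1}$, and let $Y_n=[T,P_n]x$. Denoting by $e_n$ the Dirac signal at time $n$, we have

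$$Y_0=Y_N=0,\qquad Y_{n+1}-Y_n=x[n]\,Te_n-y[n]\,e_n. \tag{10}$$

Set $\beta=c\nu/N$. By Lemma VI.1, $Y_n$ is within $C\beta$ of a ball of radius $C$ in a subspace of dimension $O(\ell^5)$. Such a subspace is obtained from an approximate singular value decomposition of $[T,P_n]$. Let $\mathcal N_n$ be a grid that is $\beta$-dense in this ball, with $\mathcal N_0=\mathcal N_N=\{0\}$. It has $e^{O(\ell^6)}$ points.

We build a layered graph on the $\mathcal N_n$. Edges are labeled by pairs $(x',y')$ from a $\beta$-dense grid in the ball of radius $C$ of $\mathbb C\times\mathbb C^{J+1}$. Such an edge joins $Y\in\mathcal N_n$ to $Y'\in\mathcal N_{n+1}$ when

$$\|Y'-Y-x'\,Te_n+y'e_n\|\le C'\beta ,$$

and its cost is $\||y'|-h[n]\|^2$. We compute a path of minimal cost.

If $C'$ is a large enough constant, rounding (10) gives a path whose cost has square root at most $\|Ux-h\|+\beta\sqrt N$. Conversely, summing the edge conditions shows that the labels of any path satisfy $\|Tx'-y'\|\le C'N\beta$. Let $g$ be the projection onto $\mathcal A$ of the signal $x'$ read along the optimal path. Then

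$$\|Ug-h\|\le\|Ux-h\|+\beta\sqrt N+C'N\beta\le\|Ux-h\|+\nu\|h\|$$

for small $c$. Enlarging the constants allows all computations to be done with $O(\ell)$ bits of accuracy. ∎

## VII. Conclusion

For dyadic Morlet and Cauchy wavelets with $p>\pi$, the noise-proportional error observed in [1] cannot be guaranteed for all signals in polynomial time, unless P = NP. It can be guaranteed in time quasi-polynomial in $N/\nu$. The hard signals have no low frequencies, and their scalograms contain very small values. These are the two sources of difficulty identified experimentally in [1].

The lower bounds are worst-case statements. Theorem III.2 concerns the least-squares misfit, not the auxiliary-wavelet objective of [1]. We do not know whether $\theta_p$ is the optimal threshold. The resonance in Lemma IV.1 uses the integrality of the scales, and we leave open the case of an irrational dilation factor such as $2^{1/8}$.

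## Appendix A. Proof of Lemma IV.1

At $\xi=i\sigma$, we have $x=1/2+ib/p$ with $b=\pi\sigma/(2\kappa)$. By (2), $\mu_j(i\sigma)$ is a positive multiple of

$$e^{-i(s^2-1)b}\sum_{l=0}^{s-1}e^{l(p+2ib)}\quad\text{(Morlet)},\qquad e^{-i(s-1)b}\quad\text{(Cauchy)}.$$

For $\sigma=\kappa$, we have $b=\pi/2$, and the sum $\sum_l(-e^p)^l$ is real and nonzero. This proves item 1.

For $j=1$ and $0<b\le\pi/2$, the imaginary parts of these expressions are $-(\sin3b+e^p\sin b)$ and $-\sin b$. Both are negative, because $|\sin3b|\le3\sin b$ and $e^p>3$. The derivative of $\log\mu_1$ with respect to $x$, at $x=1/2$, is at most $-p$ in both cases. This proves item 2.

Let $n=2$ for Morlet wavelets and $n=1$ for Cauchy wavelets. Locally uniformly in $\xi$,

$$\log|\mu_j(\xi)|\le s^n\big(-p\operatorname{Re}(x^n)+o(1)\big),$$

with equality on the real line. On $\Omega$, we have $|\arg x|<\pi/4$, so $\operatorname{Re}(x^n)>0$. This gives item 3.

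The equality on the real line gives the first part of item 4. The interval in the second part corresponds to $|x|\le1/4$, whereas $\xi=0$ corresponds to $x=1/2$. On this interval, $\mu_j(0)/\mu_j\le Ce^{-cs^n}$ and $|\mu_j'/\mu_j|\le Cs^n$, which concludes the proof. ∎

## Appendix B. Proof of Lemma IV.2

Fix $B'\in(B,\omega)$. The triangle with vertices $-B$, $iB'$, $B$ is a compact subset of $\Omega$, and contains $i\kappa$ in its interior. On this triangle,

$$q_j(\xi)=\frac{\gamma_j}{\kappa+i\xi}+r_j(\xi),$$

where $r_j$ is holomorphic. By Lemma IV.1 and the maximum principle, $|\gamma_j|+|r_j|\le C_j$.

For $0\le\tau\le B$, let $\Gamma_\tau$ be the path that goes from $-B$ along the left side of the triangle to height $\tau$, crosses horizontally, and descends to $B$. We bound $e^{-L\xi^2+i\xi t}$ on this path, for $t=2L\tau$.

On the horizontal part, it equals $e^{-L\tau^2}e^{-L(\operatorname{Re}\xi)^2}$. On the sides, at height $y$, its modulus is $e^{-L\varphi(y)}$ with

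$$\varphi(y)=B^2(1-y/B')^2-y^2+2\tau y .$$

The function $\varphi$ is concave, $\varphi(0)=B^2$, and $\varphi(\tau)\ge\tau^2+c$. So, on the sides,

$$|e^{-L\xi^2+i\xi t}|\le\max\big(\varepsilon,\ e^{-cL}e^{-L\tau^2}\big). \tag{11}$$

*Item 2.* Move the integral to $\Gamma_B$. The pole contributes $\gamma_jX(t)$. On $\Gamma_B$, we have $|q_j(\xi)|\le C_j\operatorname{Im}\xi$, since $q_j(\pm B)=0$. For $t\ge2LB$, the preceding bounds show that the exponential has modulus at most $\varepsilon e^{-(t-2LB)\operatorname{Im}\xi}$. Integrating gives the estimate.

*Item 1.* If $\tau\ge B$, then (4) gives $|X-E|\le e^{-L\tau^2}\le\varepsilon$, and item 2 applies. Assume $0\le\tau\le B$. The term $\gamma_j/(\kappa+i\xi)$ contributes $\gamma_jE(t)+O(C_j\varepsilon)$, as is seen by extending its integral to $\mathbb R$. Moving the integral of $r_j$ to $\Gamma_\tau$ bounds it by $C_j(G(t)+\varepsilon)$.

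*Item 3.* By conjugation, we can assume $\tau\ge0$. Move the integral of $q_j$ to $\Gamma_\tau$, which crosses no pole. By (11), the sides are exponentially small compared with $G(t)$. On the horizontal part, Laplace's method gives $G(t)(q_j(i\tau)+O(1/L))$.

*Item 4.* If $\sigma<\kappa$, use item 3, together with $q_0(i\sigma)>0$, $q_j/q_0=\mu_j$ and $G(t_D)/\delta\to\infty$.

If $\sigma=\kappa$, then (4) and Fatou's lemma show that $G/E\to0$, uniformly at bounded distance from $t_D$. Since $E'=G-\kappa E$, we get $E(t_D+t)/E(t_D)\to e^{-\kappa t}$. Finally, $E(t_D)\ge\delta/2$ and $\varepsilon/\delta\to0$, so item 1 gives the result. ∎

## Appendix C. Proof of Theorem IV.4

We use the inequality

$$0\le|A+A'|-|A|-\frac{\operatorname{Re}(\overline AA')}{|A|}\le\frac{|A'|^2}{2|A|}\qquad(A\neq0), \tag{12}$$

and the following classical fact.

**Lemma C.1.** *Let $y$ be a bounded sequence whose spectrum is not the whole circle. If $y(t)=O(e^{\sigma t})$ as $t\to-\infty$, for some $\sigma>0$, then $y=0$.*

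*Proof.* Multiply $y$ by a summable sequence with very narrow spectrum that does not vanish at a prescribed point. This preserves the hypotheses, so we can assume that $y$ is summable. Then $\sum_ty(t)w^t$ is holomorphic for $e^{-\sigma}<|w|<1$. It is continuous up to the unit circle, and vanishes on an arc of it. By Schwarz reflection, it is zero. ∎

The proof of the theorem is by compactness. We measure the difference between $u$ and a train through a derivative adapted to the decay of the atoms, and we rescale around a point where this derivative is almost maximal.

### 1) A weighted derivative

Let $v=u-F_0^\phi$. By (6) and the choice of $\phi_k$, we have $|v(kD)|\le C\eta$.

Let $\sigma(t)$ be the $D$-periodic function equal, on $[-D/2,D/2)$, to $t/2L$ clipped to $[-\kappa,\kappa]$. Define

$$R(t)=\frac1{|\sigma(t)|+L^{-1/2}},\qquad\rho=\eta+\sup_t\big|v(t+1)-e^{-\sigma(t)}v(t)\big| .$$

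We claim that, for all $t$,

$$|v(t)|\le C\rho R(t),\qquad|v(t+1)-v(t)|\le C\rho. \tag{13}$$

For $0<t\le D/2$, iterating from $0$ gives

$$|v(t)|\le|v(0)|+\rho\sum_{l=0}^{t-1}\exp\big(-\sigma(t-1)-\dots-\sigma(t-l)\big).$$

The sum is at most $t$, which suffices when $t\le\sqrt L$. By concavity of $\sigma$ on $[0,D/2)$, its $l$-th term is at most $e^{-l\sigma(t-1)/2}$, which suffices when $t>\sqrt L$. Iterating backwards handles $-D/2\le t<0$, and the other periods are identical. The second inequality of (13) follows from the first, since $|\sigma|R\le1$.

At the midpoints $(k+\frac12)D$, we have $R\le1/\kappa$. Applying (8) to $\phi$ and $\phi^*$, and using $|\Delta^*_k|\in[\pi/3,2\pi/3]$, we obtain

$$\delta\,\big||\Delta_k|-|\Delta_k^*|\big|\le C\rho. \tag{14}$$

Together with (7), this implies, for $|t|\le D/2$ and $j\le n_0$,

$$\Big||F_j^\phi(t)+M_jv(t)|-|F_j^\phi(t)|\Big|\le C\big(\eta+\rho\,e^{-\kappa(D/2-|t|)}\big). \tag{15}$$

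By (14), it is enough to prove that $\rho/\eta$ is bounded once $D$ and the number of scales are large.

### 2) Rescaling

Suppose the contrary. Then there is a sequence of examples, indexed by $n$, in which $D\ge n$, the hypothesis holds for all $j\le n$, and $\rho\ge n\eta$. After a translation and a global rotation, we can assume that $\phi_0=0$ and that some $t_n\in[-D/2,D/2)$ satisfies

$$\big|v(t_n+1)-e^{-\sigma(t_n)}v(t_n)\big|\ge\rho/2. \tag{16}$$

Along a subsequence, $\sigma(t_n)\to\sigma_*$ and $a_0(t_n)/\rho\to\lambda\in[0,\infty]$.

At $t_n$ and $t_n+1$, equation (6) and item 4 of Lemma IV.2 give

$$|v|\le|F_0^{\phi^*}|+|F_0^\phi|+\eta\le Ca_0(t_n)+\eta .$$

By (16), $\lambda>0$.

We will take pointwise limits of sequences with spectrum in $I$ that are uniformly $O(1+|t|)$. Such limits keep their spectrum in $I$. They also commute with each $M_j$, by dominated convergence.

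### 3) The case $\sigma_*\ne0$

By (16), after possibly replacing $t_n$ by $t_n+1$, we have $|v(t_n)|\ge c\rho$. Estimates (13) and (15) are invariant under reflection, so we can assume $0<t_n\le D/2$ and $\sigma_*>0$.

By (13), a subsequence of $v(t_n+\cdot)/\rho$ converges pointwise to a bounded sequence $z$, with spectrum in $I$ and $z(0)\ne0$.

Let $j\in\{0,1\}$ and $w_j=\mu_j(i\sigma_*)\ne0$. For fixed $t\le0$, equation (6) and item 4 of Lemma IV.2 give

$$\frac{F_j^\phi(t_n+t)}{a_0(t_n)}=w_je^{-\sigma_*t}+O(e^{\kappa t})+o(1).$$

So, for $t$ sufficiently negative and then $n$ large, $F_j^\phi(t_n+t)$ has modulus at least $c\rho e^{-\sigma_*t}$ and argument $\arg w_j+O(e^{\sigma_*t})$. We apply (12) to (15), divide by $\rho$, and let $n\to\infty$. Since $M_jz$ is bounded, we get

$$\operatorname{Re}\big(\overline{w_j}\,M_jz(t)\big)=O(e^{\sigma_*t})\qquad(t\to-\infty).$$

The left-hand side is a bounded sequence with spectrum in $I\cup(-I)=[\omega-\pi,\pi-\omega]$. By Lemma C.1, it vanishes identically.

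For $j=0$, this says that $z=iy$ with $y$ real. The spectrum of $y$ is then contained in $I\cap(-I)=[-\omega,\omega]$. For $j=1$, it says that

$$\big(\overline{w_1}\,\mu_1(\xi)-w_1\,\mu_1(-\xi)\big)\,\hat y=0 .$$

The factor has imaginary part $-(\mu_1(\xi)+\mu_1(-\xi))\operatorname{Im}w_1$, which never vanishes by Lemma IV.1. Hence $z=0$, a contradiction.

### 4) The case $\sigma_*=0$

Now $\tau_n=t_n/2L\to0$ and $R_n=R(t_n)\to\infty$. The quantity $v(t_n)/\rho$ may be unbounded, so we subtract an affine function. Let $A_n(t)=1-\tau_nt$ and

$$z_n(t)=\frac{v(t_n+t)-v(t_n)A_n(t)}\rho .$$

This sequence has its spectrum in $I$. By (13), $|z_n(t)|\le C|t|$. By (13) and (16), $|z_n(1)|\ge1/2-o(1)$.

Fix $j$ and $t$. We have $M_jA_n(t)=\mu_j(0)(1-\tau_nt)+i\tau_n\mu_j'(0)$. Item 3 of Lemma IV.2 therefore gives

$$\frac{a_j(t_n+t)}{a_0(t_n)}=\mu_j(i\tau_n)e^{-\tau_nt}+O(1/L)=M_jA_n(t)+O(R_n^{-2}).$$

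Moreover, $v(t_n)R_n^{-2}=o(\rho)$. By (5) and (6), the other atoms contribute $O(\varepsilon)$ at $t_n+t$. Consequently,

$$M_ju(t_n+t)=c_n\,a_j(t_n+t)+\rho\,M_jz_n(t)+o(\rho),\qquad c_n=1+\frac{v(t_n)}{a_0(t_n)} .$$

The left-hand side has modulus $|a_j(t_n+t)|+o(\rho)$. Taking $j=t=0$ shows that $(|c_n|-1)a_0(t_n)=o(\rho)$. We may thus replace $c_n$ by a number of modulus one, and obtain

$$\Big|\frac{a_j(t_n+t)}\rho+\overline{c_n}\,M_jz_n(t)\Big|=\frac{|a_j(t_n+t)|}\rho+o(1). \tag{17}$$

Let $z$ be a subsequential limit of $\overline{c_n}z_n$. It satisfies $z(0)=0$ and $z(1)\ne0$. We reach a contradiction by showing that $z$ is constant. Recall that $a_j(t_n+t)/a_0(t_n)\to\mu_j(0)>0$.

*Suppose $\lambda=\infty$.* By (12) and (17), $\operatorname{Re}M_jz=0$ for all $j$. So $z=iy$, where $y$ is real with spectrum in $[-\omega,\omega]$, and

$$\big(\mu_j(\xi)-\mu_j(-\xi)\big)\,\hat y=0\qquad\text{for all }j.$$

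By item 4 of Lemma IV.1, $\hat y$ is supported at $0$. By item 2, the factor has a simple zero there when $j=1$. So $\hat y$ is a multiple of the Dirac mass, and $z$ is constant.

*Suppose $\lambda<\infty$.* By (17), the sequence $Z=\lambda+z$ satisfies $|M_jZ|\equiv\lambda\mu_j(0)$ for all $j$. Let $\chi$ be smooth, supported in $(-3\omega/2,-\omega/2)$, and equal to $1$ near $-\omega$. Applying the multiplier $\chi$ to $Z$ amounts to applying $\chi/\mu_j$ to $M_jZ$. The result is therefore bounded by

$$C\lambda\,\mu_j(0)\,\|\chi/\mu_j\|_{C^1},$$

which tends to $0$ by Lemma IV.1. So the spectrum of $Z$ avoids $-\omega$, and lies in an interval of length less than $\pi$.

Extend $Z$ to an entire function of exponential type, bounded on $\mathbb R$, with the same spectrum. The function $Z(t)\overline{Z(\bar t)}-\lambda^2$ is bounded on $\mathbb R$, has its spectrum in a compact subset of $(-\pi,\pi)$, and vanishes on $\mathbb Z$. By the sampling theorem, it is zero.

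Hence $Z$ has no complex zero. By Hadamard's factorization, $Z(t)=\lambda e^{i\xi t}$ for some $\xi\in I$. Then $\mu_j(\xi)=\mu_j(0)$ for all $j$, which forces $\xi=0$ by Lemma IV.1. So $z$ is constant. ∎
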